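# A short proof of the two-resource load bound for the Resource Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhipov, Battaïa and Lazarev (2019) bound the makespan of a project from below using a relaxation with two resources and divisible tasks. Their main theorem states that a greedy rule, applied one time slot after another, maximizes the cumulated consumption of both resources at every moment. This paper gives a short, self-contained proof. It consists of one exchange inside a single slot and an induction based on the fact that a concave function is nonnegative on an interval if it is nonnegative at both ends. Time-dependent capacities, release times and zero demands are covered. The infeasibility test and the pseudo-polynomial running time are derived as well.

## 1. Introduction

An instance of the Resource Constrained Project Scheduling Problem (RCPSP) consists of a set $N$ of $n$ tasks, an acyclic precedence graph on $N$, and a set $R$ of $r$ renewable resources. Resource $X$ offers $c_X(t)$ units in slot $t$, that is, during $[t,t+1)$. Each function $c_X$ has at most $m$ breakpoints. Task $j$ is described by:

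- $p_j$, its duration;
- $a_{jX}\ge 0$, its demand for resource $X$;
- $r_j\ge0$ and $D_j$, its release time and deadline.

All times are integers. A feasible schedule runs every task without interruption and respects the time windows, precedences and capacities. The makespan, which is the last completion time, is to be minimized.

Arkhipov, Battaïa and Lazarev (2019), cited below as ABL, gave a pseudo-polynomial lower bound on the makespan. It rests on their Theorem 1, which bounds the load that a pair of resources can carry up to any given time. The purpose of this paper is to prove that theorem more simply.

Section 2 reviews earlier work. Section 3 contains the proof, in Section 3.2, and its consequences. Two small examples follow in Section 4, and Section 5 concludes. Problems 1–2 and Theorems 1–3 are due to ABL and keep their original numbers.

## 2. Previous research

**1. Cumulative bounds.** Compulsory parts of tasks go back to Lahrichi (1982). For tests that compare the required and available amounts of a resource over an interval, see Baptiste, Le Pape and Nuijten (1999).

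**2. Pairs of resources.** Lazarev, Tarasov and Arkhipov (2017) studied a related fractional vector sum problem with a least-squares objective. The relaxation, greedy rule and tie-breaking criterion used here are those of ABL, whose proof of Theorem 1 is the only one I know.

That proof represents allocations by centrally symmetric polygons. Five lemmas (ABL, Lemmas 2–6) treat the vector reformulation, monotonicity of the perimeter, optimality of a geometric construction, inclusion of polygons, and decomposition of one family of vectors in terms of another. A competing scheme is then transformed into the greedy one, in four cases, by moving work between slots. The proof below needs no polygons and never modifies the competing scheme.

**3. Shadows and potentials.** Both ingredients of the proof have counterparts in martingale transport. The interval in Lemma 1 and its construction in Lemma 2 parallel the description of the *shadow* of an atom as a quantile interval (Beiglböck & Juillet, 2016). The functions $\varphi_j$ below are one-dimensional potentials, as in Chacon and Walsh (1976). Beiglböck, Hobson and Norgilas (2020) used potentials and convex hulls to simplify the theory of shadows. Here these ideas are adapted to work that arrives over time and to capacity that may stay idle. No result of those papers is assumed.

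## 3. A short proof of the lower bound on the makespan

The algorithm tries to certify a negative answer to the following question.

**Problem 1.** For a given horizon $T$, is there a feasible schedule of makespan at most $T$?

Its four stages are treated in turn.

### 3.1. Pre-processing

This stage is standard, and Theorem 1 takes only notation from it. Cap all deadlines at $T$. Task $j$ then necessarily runs throughout its *compulsory part* $[D_j-p_j,\,r_j+p_j)$, which may be empty. The capacity left for other work is

$$c'_X(t)=c_X(t)-\sum_{j:\ D_j-p_j\le t<r_j+p_j}a_{jX}.$$

Two rules shorten the windows without losing any schedule of makespan at most $T$:

- An arc $i\to j$ forces $r_j\ge r_i+p_i$ and $D_i\le D_j-p_j$.
- If the earliest or latest placement of $j$ covers a slot $t$ outside its compulsory part with $c'_X(t)<a_{jX}$, the corresponding end of the window is moved past that slot.

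The rules are repeated until nothing changes. The horizon is rejected as soon as some $D_j-r_j<p_j$ or some $c'_X(t)<0$.

Otherwise, the non-compulsory part of task $j$ has length $q_j=\min\{p_j,\,D_j-p_j-r_j\}\ge0$. The amount of it executed in slots $0,\dots,t$ is at most

$$w_j(t)=\min\bigl\{\max\{0,\,t+1-r_j\},\ q_j+1\bigr\}.$$

Thus $a_{jX}w_j(t)$ is the function $A_{jX}(t)$ of ABL. The next subsection uses only that $c'\ge0$ and that every $w_j$ is nonnegative and nondecreasing.

### 3.2. Inner cycle: the load of a pair of resources

Fix resources $X$ and $Y$. Write $a_j=(a_{jX},a_{jY})$ and $c'(t)=(c'_X(t),c'_Y(t))$, and discard the tasks with $a_j=0$. Vectors are compared coordinatewise, and $|\cdot|$ is the Euclidean length.

A *consumption scheme* executes an amount $x_j(t)\ge0$ of task $j$ in each slot $t=0,\dots,T-1$. Put $z_j(t)=\sum_{s=0}^t x_j(s)$, with $z_j(-1)=0$. The scheme is *valid* if, for all $j$ and $t$,

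$$z_j(t)\le w_j(t),\qquad \sum_i x_i(t)\,a_i\le c'(t). \tag{1}$$

ABL's variables are $u_{jX}=a_{jX}z_j$ and $u_{jY}=a_{jY}z_j$, so their proportionality condition is built in. They list the sign and capacity constraints in their slot problem and leave them implicit in the definition of validity. Section 4 shows that both are necessary.

Including the compulsory parts, a scheme consumes in $[0,t+1)$ the following amount of $X$:

$$\sum_j a_{jX}z_j(t)+K_X(t),\qquad\text{where } K_X(t)=\sum_{s=0}^{t}\bigl(c_X(s)-c'_X(s)\bigr).$$

A *greedy scheme* is obtained by solving the next problem for $t=0,1,\dots,T-1$.

**Problem 2.** Let $b_j=w_j(t)-z_j(t-1)$. Choose $0\le x_j\le b_j$ with load $L=\sum_jx_ja_j\le c'(t)$ so as to maximize $L_X+L_Y$ and, subject to this, to minimize $\sum_jx_j|a_j|$.

Since $w_j$ is nonnegative and nondecreasing, $b_j\ge0$. An optimum exists by compactness, and the resulting scheme is valid. For a greedy scheme, set

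$$U_{X|Y}(t)=\sum_ja_{jX}z_j(t),\qquad U_{Y|X}(t)=\sum_ja_{jY}z_j(t).$$

ABL ask for $L_X$ and $L_Y$ to be largest simultaneously. This is the same problem: Theorem 1, applied to a single slot, shows that maximizing the sum maximizes both terms.

The *direction* of a nonzero vector $v\ge0$ is $v_Y/(v_X+v_Y)\in[0,1]$. Let $\theta_j$ be the direction of $a_j$. In a given slot, task $j$ is *waiting* if $x_j<b_j$, or equivalently $z_j(t)<w_j(t)$. A resource is *full* if its load equals its capacity $c'$, and *slack* otherwise.

**Lemma 1.** *For every optimal solution of Problem 2 there are $0\le\alpha\le\beta\le1$ such that:*

- *(a) if $x_j>0$, then $\alpha\le\theta_j\le\beta$;*
- *(b) no task with $\alpha<\theta_j<\beta$ is waiting;*
- *(c) if $X$ is slack, then $\alpha=0$ and no task with $\theta_j=0$ is waiting; if $Y$ is slack, then $\beta=1$ and no task with $\theta_j=1$ is waiting.*

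**Proof.** With $s_X,s_Y\ge0$ denoting the unused capacities,

$$c'(t)=\sum_jx_ja_j+s_X(1,0)+s_Y(0,1). \tag{2}$$

Let $\alpha$ and $\beta$ be the least and greatest directions of the vectors that have a positive coefficient in (2). If there are none, take $\alpha=\beta=0$. Then (a) holds. So does (c), because a waiting task that needs only a slack resource could be used to increase the load.

Suppose that task $k$ is waiting and $\alpha<\theta_k<\beta$. Choose in (2) vectors $v,v'$ with positive coefficients and directions $\alpha,\beta$. Then $a_k=\mu v+\nu v'$ with $\mu,\nu>0$. Add $\varepsilon$ to $x_k$, and subtract $\varepsilon\mu$ and $\varepsilon\nu$ from the coefficients of $v$ and $v'$. This preserves (2), and for small $\varepsilon>0$ it preserves feasibility.

If $s_X$ or $s_Y$ was reduced, then $L_X+L_Y$ has increased. Otherwise $L$ is unchanged and $\sum_jx_j|a_j|$ has decreased, since $|a_k|<\mu|v|+\nu|v'|$ for non-parallel $v,v'$. Either outcome contradicts optimality. ∎

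**Theorem 1.** *For every $t=0,\dots,T-1$, a valid scheme consumes in $[0,t+1)$ at most $U_{X|Y}(t)+K_X(t)$ units of $X$ and at most $U_{Y|X}(t)+K_Y(t)$ units of $Y$.*

**Proof.** Let $(x,z)$ be the greedy scheme and $(x^*,z^*)$ any valid scheme. The words waiting, full and slack refer to the greedy scheme. Put $d_j(t)=z_j(t)-z_j^*(t)$. By (1),

$$d_j(t)\ge0\quad\text{if $j$ is not waiting in slot $t$.} \tag{3}$$

For $\lambda\in[0,1]$ define

$$\varphi_j(\lambda)=\min\{\lambda a_{jX},\,(1-\lambda)a_{jY}\},\qquad F_t(\lambda)=\sum_jd_j(t)\,\varphi_j(\lambda).$$

The function $\varphi_j$ is concave and vanishes at $0$ and $1$. It equals $\lambda a_{jX}$ for $\lambda\le\theta_j$ and $(1-\lambda)a_{jY}$ for $\lambda\ge\theta_j$.

*Step 1: $F_t\ge0$ on $[0,1]$.* Use induction on $t$, starting from $F_{-1}=0$. Clearly $F_t(0)=F_t(1)=0$. Take $\alpha,\beta$ from Lemma 1 for slot $t$.

If $0<\lambda\le\alpha$, then $X$ is full by (c). Hence, by (a) and (1),

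$$\sum_jx_j(t)\varphi_j(\lambda)=\lambda c'_X(t)\ \ge\ \lambda\sum_jx_j^*(t)a_{jX}\ \ge\ \sum_jx_j^*(t)\varphi_j(\lambda).$$

So $F_t(\lambda)\ge F_{t-1}(\lambda)\ge0$. If $\beta\le\lambda<1$, the same holds with $Y$ and $1-\lambda$ in place of $X$ and $\lambda$. In particular, $F_t(\alpha)\ge0$ and $F_t(\beta)\ge0$.

On $[\alpha,\beta]$ every term $d_j(t)\varphi_j$ is concave. Indeed, if $j$ is waiting, the term is affine there by (b). If not, its coefficient is nonnegative by (3). Thus $F_t$ is concave on $[\alpha,\beta]$ and nonnegative at both ends, hence nonnegative throughout.

*Step 2: $\Delta_t:=\sum_jd_j(t)a_{jX}\ge0$.* Again use induction, with $\Delta_{-1}=0$. If $X$ is full in slot $t$, then $\Delta_t\ge\Delta_{t-1}$ by (1). If $X$ is slack, choose $\lambda\in(0,1]$ not exceeding any positive $\theta_j$. Then

$$\Delta_t=\frac{F_t(\lambda)}{\lambda}+\sum_{j:\ \theta_j=0}d_j(t)\,a_{jX}\ \ge\ 0$$

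by Step 1, (c) and (3).

Therefore $\sum_ja_{jX}z_j^*(t)\le U_{X|Y}(t)$. Adding $K_X(t)$ gives the bound for $X$, and the bound for $Y$ is symmetric. ∎

This completes the proof of the main theorem. The rest of the section derives its algorithmic consequences.

### 3.3. Main cycle: the infeasibility test

Let $UB_X(t)=\min_{Y\in R}U_{X|Y}(t)$. Let $UB'_X(t)$ be the same quantity for the time-reversed instance, which has windows $[T-D_j,\,T-r_j]$ and capacities $c_X(T-1-t)$. Put $UB'_X(-1)=0$.

**Theorem 2.** *If a feasible schedule of makespan at most $T$ exists, then for all $X\in R$ and $t=0,\dots,T-1$,*

$$\sum_{j\in N}a_{jX}p_j\le UB_X(t)+UB'_X(T-t-2)+K_X(T-1). \tag{4}$$

**Proof.** Set $x_j^*(s)=1$ if the schedule runs $j$ in slot $s$ outside its compulsory part, and $x_j^*(s)=0$ otherwise. By the definitions of $w_j$ and $c'$, this scheme is valid for every pair of resources. By Theorem 1, the non-compulsory consumption of $X$ in the first $t+1$ slots is at most $UB_X(t)$. The same argument in reversed time bounds it by $UB'_X(T-t-2)$ in the other $T-t-1$ slots. The compulsory parts consume exactly $K_X(T-1)$. ∎

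A horizon that violates (4) is therefore rejected.

### 3.4. Binary search and complexity

The proof of Theorem 1 uses the greedy rule only through (a)–(c). Hence any two valid schemes with these properties in every slot bound each other, and they give the same values $U_{X|Y}$ and $U_{Y|X}$. It suffices to compute one of them.

**Lemma 2.** *If the tasks are sorted by direction, a feasible solution of Problem 2 satisfying (a)–(c) can be found in $O(n)$ arithmetic operations.*

**Proof.** Put $h=c'_X(t)+c'_Y(t)$. If $h=0$, take $x=0$ and $\alpha=\beta=0$. Otherwise lay the vectors $b_ja_j$ end to end from the origin, in nondecreasing order of direction. Precede this chain by a horizontal ray and follow it by a vertical ray. Parametrize the resulting monotone curve $\Gamma$ by the sum $\sigma$ of its coordinates.

The function $f(\sigma)=\Gamma_Y(\sigma+h)-\Gamma_Y(\sigma)$ is continuous and piecewise affine. It equals $0$ far to the left and $h$ far to the right. Its breakpoints lie in two sorted lists of at most $n+1$ numbers each, so one scan finds $\sigma$ with $f(\sigma)=c'_Y(t)$. Take the largest such $\sigma$ if $c'_Y(t)=0$, and the smallest if $c'_X(t)=0$.

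The arc from $\Gamma(\sigma)$ to $\Gamma(\sigma+h)$ has displacement $c'(t)$. Let $x_ja_j$ be its part on the edge of task $j$. Its parts on the two rays are then the unused capacities. Let $\alpha$ and $\beta$ be its first and last directions.

Properties (a) and (b) follow from the ordering. If $X$ is slack, the arc starts on the horizontal ray, so $\alpha=0$. It also covers all horizontal edges, either because $c'_Y(t)>0$ or by the choice of $\sigma$. Together with the symmetric statement for $Y$, this is (c). ∎

ABL's geometric algorithm also returns a connected part of this chain: all of it, an initial part, a final part, or a part with displacement $c'(t)$. Its output satisfies (a)–(c) in the same way, so Theorem 1 applies to it directly.

**Theorem 3.** *Binary search over the horizons $0,\dots,T$, where $T\ge2$, with the tests of Sections 3.1 and 3.3 returns a lower bound on the makespan in $O(n^2r(n+m+r)\,T\log T)$ arithmetic operations.*

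**Proof.** The search returns one more than the largest horizon it has rejected, or $0$ if it has rejected none. Every rejection is correct, so this is a lower bound.

There are $O(\log T)$ tests. In each, a pass of the pre-processing checks $O(n^2)$ arcs and scans $O(n+m)$ breakpoints per task and resource. Every pass but the last shortens an integer window, so there are $O(nT)$ passes. They cost $O(n^2r(n+m)T)$ in total, as in ABL. Sorting and applying Lemma 2 to all slots and all pairs of resources, in both directions of time, costs $O(r^2n(T+\log n))$. This also covers checking (4). Adding these costs gives the stated bound. ∎

## 4. Numerical examples

**The role of $F_t$.** Take $a_1=(1,0)$, $a_2=(1,1)$, $a_3=(0,1)$ and $w_j\equiv1$, with capacities $(1,1)$, $(1,0)$, $(0,1)$ in three successive slots. The greedy scheme executes tasks 2, 1 and 3 in this order and reaches the total $(2,2)$. A competitor that executes tasks 1 and 3 in slot 0 also fills that slot, but can do nothing afterwards.

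After slot 0 the two totals are equal, so they do not reveal the advantage of the greedy scheme. The function $F_0(\lambda)=\min\{\lambda,1-\lambda\}$ records it.

**The definition of validity.** Take $a_1=(2,1)$, $a_2=(1,2)$ and $w_j\equiv3$, with capacities $(3,3)$ and $(3,0)$. The greedy total is $(3,3)$. Without the capacity constraint, $z^*=w$ would reach $(9,9)$. Without the sign constraint, $(x_1^*,x_2^*)=(1,1)$ followed by $(2,-1)$ would reach $(6,3)$. Theorem 1 therefore requires both constraints.

## 5. Conclusion

In each slot, the greedy rule serves an interval of directions and leaves no waiting task strictly inside it. Outside this interval, the capacity constraints keep $F_t$ nonnegative. Inside it, concavity does. These observations prove ABL's load bound for all nonnegative capacities and all nonnegative nondecreasing availability functions. They also give a routine that, after sorting, takes $O(n)$ operations per slot, where ABL state $O(n^2)$. The argument relies on the linear order of directions in the plane, and no claim is made for three or more resources treated jointly.

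## References

Arkhipov, D., Battaïa, O., & Lazarev, A. (2019). An efficient pseudo-polynomial algorithm for finding a lower bound on the makespan for the Resource Constrained Project Scheduling Problem. *European Journal of Operational Research*, 275(1), 35–44.

Baptiste, P., Le Pape, C., & Nuijten, W. (1999). Satisfiability tests and time-bound adjustments for cumulative scheduling problems. *Annals of Operations Research*, 92, 305–333.

Beiglböck, M., Hobson, D., & Norgilas, D. (2020). The potential of the shadow measure. arXiv:2008.09936.

Beiglböck, M., & Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44(1), 42–106.

Chacon, R. V., & Walsh, J. B. (1976). One-dimensional potential embedding. In *Séminaire de Probabilités X*, Lecture Notes in Mathematics 511, 19–23. Springer.

Lahrichi, A. (1982). Ordonnancements: la notion de "parties obligatoires" et son application aux problèmes cumulatifs. *RAIRO Recherche Opérationnelle*, 16(3), 241–262.

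Lazarev, A., Tarasov, G., & Arkhipov, D. (2017). Estimating maximum resource load for Resource-Constrained Project Scheduling Problem. In *Proceedings of OPTIMA-2017*, CEUR Workshop Proceedings.
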